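# Average-case evaluation complexity of regularization methods for unconstrained optimization with Hölder continuous gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** On functions with $\beta$-Hölder gradient, adaptive regularization methods may need order $\epsilon^{-(1+\beta)/\beta}$ evaluations to reduce the gradient norm to $\epsilon$. We ask how many they need on a typical function of that roughness, for $0<\beta<1$. The objective is a fixed function, bounded below and with $\beta$-Hölder gradient, plus a Matérn-type Gaussian field of smoothness $1+\beta$ and any positive amplitude. The methods use a power $r\ge2$ and bounded model Hessians, keep every improving trial point, and reduce the regularization (down to a floor) after very successful steps. In every fixed dimension, their expected number of evaluations is $O(|\log\epsilon|)$. This order is optimal among all methods using function and gradient values. Gradient descent with the best constant stepsize needs a power of $1/\epsilon$. The constants depend on the dimension and the amplitude, and are not estimated.

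**Keywords:** nonlinear optimization; regularization methods; average-case complexity; Gaussian random fields

## 1. Introduction

Cartis, Gould and Toint [5] studied regularization methods for minimizing a possibly nonconvex $f:\mathbb R^n\to\mathbb R$ whose gradient $g$ satisfies
$$\|g(x)-g(y)\|\le L_\beta\|x-y\|^\beta .\tag{1}$$
For regularization powers $r>1+\beta$, they proved that $O(\epsilon^{-(1+\beta)/\beta})$ evaluations produce a point with $\|g\|\le\epsilon$, and that this exponent is sharp. Like Nesterov's universal methods [10], their algorithm does not need to know $\beta$. Gradient descent with a stepsize computed from the problem constants is analysed in [17].

The slow example of [5] has a non-Lipschitz gradient at every iterate, with each irregularity placed by hand. What happens if the function is rough everywhere, but at random? The usual explanation of fast convergence, a nonsingular Hessian at the limit, is then unavailable. One might therefore expect polynomial behaviour to be the rule.

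We show that it is not. Let $0<\beta<1$ and $f=f_0+W$. Here $f_0$ is bounded below and has a gradient satisfying (1), and $W$ is a Matérn-type Gaussian field of smoothness $1+\beta$. The gradient of $W$ is locally Hölder with every exponent below $\beta$, and $W$ has no Hessian. The function $f_0$ may be zero, or it may be the example of [5]. For fixed $n$, we prove the following.

- The methods of [5] with $r\ge2$, under the two rules stated in Section 2, need $O(|\log\epsilon|)$ evaluations on average (Theorem 3.7).
- Every method using values of $f$ and $g$ needs $\Omega(|\log\epsilon|)$ on average (Theorem 4.1).
- Gradient descent with a constant stepsize, even one tuned to $\epsilon$, needs $\Omega(\epsilon^{-n(1-\beta)/(2+n\beta)})$ on average (Theorem 4.2).

The closest earlier results concern smoother or one-dimensional problems. Cortild and Cartis [7] obtain logarithmic and faster expected bounds for gradient-type and cubic Newton methods on randomly perturbed smooth problems, in the spirit of smoothed analysis. Novak, Ritter and Woźniakowski [11] determine the average cost of univariate zero finding under $r$-fold Wiener measure with $r\ge2$. Calvin [4] and Grill, Valko and Munos [9] design algorithms for the global optimization of a Brownian path. Local methods on smooth Gaussian fields are studied in [6,16]. An exponential gain from adaptive stepsizes, under a fourth-order growth condition, is proved in [8]. For the functions considered here, we know of no earlier bound for these methods better than the polynomial worst-case one.

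The proof shows that, at a positive fraction of iterations, the next trial point lies in unexplored territory. With probability bounded away from zero, the field has a well there that the method never leaves. Hence only a bounded expected number of such iterations occur at each dyadic scale.

Section 2 states the algorithm and Section 3 analyses it. Section 4 contains the lower bounds and Section 5 some comments. One Gaussian estimate is proved in the Appendix.

*Notation.* $B(x,h)$ is the closed Euclidean ball, $\log_+=\max(\log,0)$, and $\nu=1+\beta$.

## 2. The algorithm

Fix $r\ge2$ and write $g_k=g(x_k)$. At iteration $k$ the model is
$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TB_ks+\frac{\sigma_k}{r}\|s\|^r,$$
where $B_k$ is symmetric, and positive semidefinite if $r=2$.

**Algorithm 2.1.**

*Step 0.* Choose $x_0$, $\sigma_0\ge\sigma_{\min}>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_0<1<\gamma_2\le\gamma_3$. Set $k=0$.

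*Step 1.* Stop if $\|g_k\|\le\epsilon$.

*Step 2.* Find $s_k$ with $m_k(x_k+s_k)\le\min_{\alpha\ge0}m_k(x_k-\alpha g_k)$. Put $\Delta m_k=f(x_k)-m_k(x_k+s_k)$.

*Step 3.* Compute $\rho_k=[f(x_k)-f(x_k+s_k)]/\Delta m_k$. Set $x_{k+1}=x_k+s_k$ if $\rho_k>0$, and $x_{k+1}=x_k$ otherwise.

*Step 4.* Choose
$$\sigma_{k+1}\in\begin{cases}[\max(\sigma_{\min},\gamma_1\sigma_k),\ \max(\sigma_{\min},\gamma_0\sigma_k)]&\text{if }\rho_k\ge\eta_2,\\ [\sigma_k,\gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases}$$
Increase $k$ by one and return to Step 1.

An iteration is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$.

Two rules distinguish this from the algorithm of [5]. First, Step 4 requires a reduction of $\sigma_k$ that is optional there. Second, Step 3 keeps every improving point, as in Powell's trust-region method [13], whereas [5] discards it when $\rho_k<\eta_1$. Neither rule affects the proof of the worst-case bound on the number of iterations.

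Let $N(\epsilon)$ be the first $k$ with $\|g_k\|\le\epsilon$. The method evaluates $f$ and $g$ at most $N(\epsilon)+1$ times each. For the analysis, we omit Step 1 and let it run forever.

## 3. Average-case evaluation complexity analysis

We make the following assumptions.

**AS.1** $f=f_0+W$, where $f_0$ is deterministic and bounded below, and $\nabla f_0$ satisfies (1) with $\beta\in(0,1)$.

**AS.2** $W$ is a centred stationary Gaussian field on $\mathbb R^n$. Its spectral density lies between two positive multiples of $(1+\|\omega\|)^{-2\nu-n}$.

**AS.3** $\|B_k\|\le\kappa_B$ for all $k$.

**AS.4** All choices made by the method are measurable functions of the values it has observed and of a random seed independent of $W$.

AS.2 covers the Matérn covariance of smoothness $\nu$, with any variance and length scale. Positive constants $c,C$ may change from line to line. They depend on $n$, $f_0$, $x_0$, the constants above and the parameters of the algorithm, but not on $\epsilon$, $k$ or any stopping time.

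*What an adaptive method sees.* Let $y_0=x_0$ and $y_{k+1}=x_k+s_k$ be the evaluation points. Let $\mathcal F_k$ be generated by the seed and by $f(y_j),g(y_j)$ for $j\le k$, including gradients the method does not compute. Then $y_{k+1}$ is $\mathcal F_k$-measurable. Put
$$\mathcal F_k^-=\mathcal F_{k-1}\vee\sigma(f(y_k)),\qquad d_k=\min\Big\{1,\min_{j<k}\|y_k-y_j\|\Big\}.$$
The first three lemmas use only this setting, not the particular algorithm.

We need three standard facts; see [2] and [14, Chapter 6].

**(F1)** The Cameron–Martin space $H$ of $W$ is the Sobolev space of order $\nu+n/2$. By Fourier scaling, $\|h^\nu\psi((\cdot-z)/h)\|_H\le C_\psi$ for $\psi\in C_c^\infty$ and $0<h\le1$.

**(F2)** Given $\mathcal F_k$, the field $W$ is Gaussian. Its Cameron–Martin space consists of the $u\in H$ that vanish, with their gradients, at $y_0,\dots,y_k$. Its mean is $\mu_k=\sum_{i\le(n+1)(k+1)}\zeta_ie_i$. The $e_i$ arise by Gram–Schmidt orthonormalization in $H$ of the observed functionals, with $e_i=0$ for redundant ones. Each $e_i$ is determined by earlier observations, and given these, $\zeta_i$ is standard normal. The analogous statement holds for $\mathcal F_k^-$.

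**(F3)** If $Z$ is Gaussian and $\varphi$ lies in its Cameron–Martin space, then $\mathbb P(Z+\varphi\in E)^2\le e^{\|\varphi\|^2}\,\mathbb P(Z\in E)$ for every event $E$. This is the Cameron–Martin formula combined with the Cauchy–Schwarz inequality.

The first lemma is a form of local nondeterminism [12].

**Lemma 3.1.** *If $d_j>0$, the conditional density of $g(y_j)$ given $\mathcal F_j^-$ is at most $Cd_j^{-n\beta}$. Hence $\chi_j=\log_+(d_j^\beta/\|g(y_j)\|)$ satisfies*
$$\mathbb E[e^{\chi_j/2}\mid\mathcal F_j^-]\le C.\tag{2}$$

*Proof.* Let $v$ be a unit vector. Let $\psi(x)$ be $v^Tx$ times a fixed smooth cutoff that equals one near $0$ and is supported in $B(0,1/2)$. The function $u=d_j^\nu\psi((\cdot-y_j)/d_j)$ vanishes at $y_j$ and near all earlier points. Also $v^T\nabla u(y_j)=d_j^\beta$ and $\|u\|_H\le C$.

By (F2), the conditional variance of $v^Tg(y_j)$ is therefore at least $cd_j^{2\beta}$. This gives the density bound and $\mathbb P(\chi_j>t\mid\mathcal F_j^-)\le Ce^{-nt}$. If $d_j=0$, then $\chi_j=0$. ∎

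In particular, $g(y_j)\neq0$ almost surely.

Let $\delta=(r-\nu)/2>0$. We measure roughness at position $z$ and scale $h$ by $\Lambda(z,h)=1+[f]_{z,h}$, where
$$[u]_{z,h}=\sup_{x\ne y}\frac{\|\nabla u(x)-\nabla u(y)\|}{\|x-y\|^\beta\left(1+\log_+\frac h{\|x-y\|}\right)\left(1+\frac{\|x-z\|+\|y-z\|}h\right)^\delta}.$$
Since $\beta+\delta=r-1-\delta$, there is a constant $C_1\ge1$ such that
$$\|g(x)-g(z)\|\le C_1\Lambda(z,h)\,h^\beta\,(1+\|x-z\|/h)^{r-1-\delta}\quad\text{for all }x.\tag{3}$$
The value $\Lambda(z,h)$ changes by a bounded factor if $h$ changes by a bounded factor and $z$ moves by $O(h)$.

A *cell* is a pair $(z,2^{-i})$ with $i\ge0$ and $z\in2^{-i}\mathbb Z^n$. To a pair $(x,h)$ we assign the cell with the least $i\ge0$ such that $2^{-i}\le h$, and with $z$ nearest to $x$. For $h$ bounded above, the pair and its cell have comparable $\Lambda$.

The next lemma says that an adaptive method cannot spend most of its time in unusually rough cells. It is proved in the Appendix.

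**Lemma 3.2.** *Let $T$ be a bounded stopping time, and let $\mathcal C$ be an $\mathcal F_T$-measurable set of at most $T+1$ cells. For every $q\ge1$,*
$$\mathbb E\sum_{(z,h)\in\mathcal C}\Lambda(z,h)^q\le C_q(1+\mathbb ET).$$

**Lemma 3.3.** *There are random variables $\xi_j\ge1$ such that*
$$d_j^\beta+\max_{B(y_j,d_j)}\|g\|\le e^{\xi_j-1}\|g(y_j)\|,\tag{4}$$
*and $\mathbb E\sum_{j\le T}\xi_j\le C(1+\mathbb ET)$ for every bounded stopping time $T$. Moreover,*
$$\|g(y_k)\|\ge\exp(-\xi_0-\dots-\xi_k).\tag{5}$$

*Proof.* Take $\xi_j=1$ if $d_j=0$, and $\xi_j=C+\chi_j+\log\Lambda(y_j,d_j)$ otherwise. Then (4) follows from (3).

The terms $\chi_j$ are summed using (2), since $\{j\le T\}\in\mathcal F_{j-1}$. Points $y_j$ whose pairs $(y_j,d_j)$ share a cell of scale $2^{-i}$ are $2^{-i}$-separated. Each cell therefore occurs a bounded number of times, and Lemma 3.2 bounds the remaining terms.

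If $d_k=1$, then (4) gives $\|g(y_k)\|\ge e^{-\xi_k}$. Otherwise it gives $\|g(y_k)\|\ge e^{-\xi_k}\|g(y_j)\|$, where $y_j$ is a nearest earlier point. Induction yields (5). ∎

*Deterministic properties of the iterates.* We attach a length scale to $\sigma_k$ and normalize the gradient accordingly:
$$h_k=\sigma_k^{-1/(r-\nu)},\qquad G_k=\frac{\|g_k\|}{h_k^\beta},\qquad X_k=\log_+\frac1{G_k},\qquad P_k=h_k^\nu e^{-2X_k}.$$
We also put $\Lambda_k=\Lambda(x_k,h_k)$ and
$$\ell_k=(\|g_k\|/\sigma_k)^{1/(r-1)}=G_k^{1/(r-1)}h_k .$$
Note that $h_k\le C$.

Lemmas 3.3 and 3.5 of [5] use only the condition in Step 2. With AS.3, they give
$$\|s_k\|\le\max\Big\{\Big(\frac{r\kappa_B}{\sigma_k}\Big)^{\frac1{r-2}},\Big(\frac{2r\|g_k\|}{\sigma_k}\Big)^{\frac1{r-1}}\Big\},\qquad \Delta m_k\ge\frac14\min\Big\{\frac{\|g_k\|^2}{2\kappa_B},\Big(\frac{r\|g_k\|^r}{2\sigma_k}\Big)^{\frac1{r-1}}\Big\}.$$
The first entry of the maximum is absent when $r=2$. Since $\nu<2\le r$, it follows that
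$$\|s_k\|\le C(h_k+\ell_k),\qquad \Delta m_k\ge c\|g_k\|\min(\|g_k\|,\ell_k)\ge cP_k.\tag{6}$$

The following lemma shows that a decrease in $f$ bounds the next gradient from below. It uses the fact that $x_l$ is a best point among $y_0,\dots,y_l$.

**Lemma 3.4.** *Let $l<k$, $0<R\le1$ and $\tau\ge0$. Let $\xi_{l+1},\dots,\xi_k\ge1$ be numbers with sum $\Xi$. Suppose that, whenever $l<j\le k$ and $\|y_j-x_k\|\le R$,*
$$\tau+d^\beta+\max_{B(y_j,d)}\|g\|\le e^{\xi_j-1}(\tau+\|g(y_j)\|),\qquad d=\min(R,d_j).\tag{7}$$
*Then*
$$\min\{R^\nu,\ f(x_l)-f(x_k)\}^{\beta/\nu}\le e^{\Xi}(\tau+\|g_k\|).\tag{8}$$

*Proof.* Let $Q$ be the right side of (8). We may assume $Q<R^\beta$. Put $a=e^{-(k-l)}Q$.

The iterate $x_k$ is one of $y_0,\dots,y_k$. Starting there, move repeatedly to a nearest earlier evaluation point, until the index is at most $l$. This takes at most $k-l$ moves.

We claim that the left side of (7) is at most $a$ at each point from which a move is made. Argue by induction along the chain. The previous moves have total length at most $(k-l)a^{1/\beta}<R$, so (7) applies. Multiplying the inequalities (7) used so far gives the claim. Since $a<R^\beta$, we then have $d=d_j<1$. Thus the next move has length $d\le a^{1/\beta}$ and stays in $B(y_j,d)$, which continues the induction.

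Each move changes $f$ by at most $a^{\nu/\beta}$. The final point has value at least $f(x_l)$. Hence $f(x_l)-f(x_k)\le(k-l)a^{\nu/\beta}\le Q^{\nu/\beta}$. ∎

Put $\lambda=2\beta/\nu<1$, and let $l<k$ be consecutive successful iterations. Then
$$f(x_l)-f(x_k)\ge cP_l,\qquad P_l^{\beta/\nu}=h_l^\beta e^{-\lambda X_l},\qquad h_k\le Ch_l .$$
Apply Lemma 3.4 with $R=1$, $\tau=0$ and the $\xi_j$ of Lemma 3.3. Since $P_l\le C$, we obtain the contraction
$$X_k\le\lambda X_l+C(\xi_{l+1}+\dots+\xi_k).\tag{9}$$

This controls small values of $G_k$. Large values are controlled by the reduction of $\sigma_k$ in Step 4.

**Lemma 3.5.** *Let $b=(r-1)/\delta$. There is a constant $\sigma_*>\max(1,\sigma_0)$ such that $\sigma_k\ge\sigma_*$ implies $G_k\le C\Lambda_k^b$.*

*Proof.* Let $\omega\in(0,1)$ be a small constant, and suppose that $(\ell_k/h_k)^\delta\ge C_1\Lambda_k/\omega$. We derive a contradiction, which proves the lemma. We have $\ell_k\ge h_k$, and (3) gives
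$$\|g(x)-g_k\|\le\omega\|g_k\|(1+\|x-x_k\|/\ell_k)^{r-1}\quad\text{for all }x.\tag{10}$$

Since $\sigma_k>\sigma_0$, some earlier iteration was not very successful. Let $j$ be the last one. Since $\sigma_k>\sigma_{\min}$, we have $\sigma_i\ge c\gamma_0^{-(k-i)}\sigma_k$ for $j\le i<k$.

Put $D=\sum_{i=j}^{k-1}\|s_i\|$, so that $\|x_i-x_k\|\le D$ for these $i$. By (6) and (10),
$$\|s_i\|\le C\gamma_0^{(k-i)/(r-1)}\big(\ell_k+\omega^{1/(r-1)}D\big).$$
Summing over $i$ gives $D\le C\ell_k$ if $\omega$ is small.

Thus $\|g-g_k\|\le C\omega\|g_k\|$ on the segment $[x_j,x_j+s_j]$. Also $h_j\le Ch_k$, so $G_j\ge cG_k\ge1$ for small $\omega$. It follows that $\|s_j\|\le C\ell_j$ and
$$\ell_j/\|g_j\|=G_j^{-(r-2)/(r-1)}h_j^{1-\beta}\le Ch_k^{1-\beta}.$$
Hence $\Delta m_j\ge c\|g_j\|\ell_j$, and
$$1-\rho_j=\frac{f(x_j+s_j)-m_j(x_j+s_j)}{\Delta m_j}\le C\,\frac{\omega\|g_j\|\ell_j+\ell_j^2}{\|g_j\|\ell_j}\le C(\omega+h_k^{1-\beta}).$$
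For small $\omega$ and large $\sigma_*$, iteration $j$ is therefore very successful, a contradiction. ∎

*Regular iterations are frequent.* Given $\theta\in(0,1)$ and $A\ge1$, call iteration $k$ *regular* if it is successful and
$$\sigma_k\ge\sigma_*,\qquad G_k\ge\theta,\qquad\Lambda_k\le A.$$
Write $L_\epsilon=1+|\log\epsilon|$. We claim that there are constants $\theta$, $A$ and $c_0\in(0,1)$ such that
$$\mathbb E\,\#\{k<T:\ k\text{ regular}\}\ge c_0\,\mathbb ET-CL_\epsilon\tag{11}$$
for every $T=\min(N(\epsilon),t)$ with $t$ a positive integer.

To prove this, let $\mathcal S$ be the set of successful $k<T$, and put $\bar T=1+\mathbb ET$. Step 4 gives $\sigma_T\ge\sigma_0\gamma_1^{|\mathcal S|}\gamma_2^{T-|\mathcal S|}$. If $T\ge1$, then $\|g_{T-1}\|>\epsilon$, and Lemma 3.5 gives
$$\log\sigma_T\le C(L_\epsilon+\log\Lambda_{T-1}).$$
By Lemma 3.2 with $q=2$, the last logarithm has expectation at most $C\bar T^{1/2}$. Hence, for some $c_0>0$,
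$$\mathbb E|\mathcal S|\ge4c_0\,\mathbb ET-CL_\epsilon .$$
We now remove three groups of iterations from $\mathcal S$.

(i) *Iterations with $G_k<\theta$.* Sum (9) over $\mathcal S$, using (5) for the first successful iteration. This gives $\sum_{\mathcal S}X_k\le C\sum_{j\le T}\xi_j$. By Lemma 3.3, the expected size of this group is at most $C\bar T/|\log\theta|$. Fix $\theta$ so that this is at most $c_0\bar T$.

(ii) *Iterations with $G_k\ge\theta$ and $\sigma_k<\sigma_*$.* Each reduces $f$ by at least a constant. By AS.1 and (F2),
$$\mathbb E[f(x_0)-f(x_T)]\le C-\mathbb E\mu_T(x_T)\le C+C\,\mathbb E\|\mu_T\|_H\le C\bar T^{1/2}.$$
So this group has expected size at most $C\bar T^{1/2}$.

(iii) *Iterations with $G_k\ge\theta$, $\sigma_k\ge\sigma_*$ and $\Lambda_k>A$.* Consider those whose pair $(x_k,h_k)$ has a given cell $(z,h)$. Each reduces $f$ by at least $ch^\nu$. By Lemma 3.5 and (3), the values of $f$ at these iterates differ by at most $C\Lambda(z,h)^bh^\nu$. There are thus at most $C\Lambda(z,h)^b$ of them.

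The size of this group is therefore at most $CA^{-1}\sum\Lambda(z,h)^{b+1}$, summed over the cells that occur. By Lemma 3.2, its expectation is at most $C\bar T/A$. Fix $A$ so that this is at most $c_0\bar T$.

The remaining iterations are regular. Absorbing the term $C\bar T^{1/2}$ proves (11).

*Trapping.* Let $k$ be regular. Lemma 3.5, (6) and (3) give $G_k\le C$, $\|s_k\|\le Ch_k$, and $\|g\|\le Ch_k^\beta$ on $B(y_{k+1},h_k)$. Moreover $f(y_{k+1})\le f(y_j)-ch_k^\nu$ for all $j\le k$. Hence there is a constant $w\in(0,1]$ such that
$$h_k\le1,\qquad\theta\le G_k\le C,\qquad\|s_k\|\le Ch_k,\qquad d_{k+1}\ge wh_k.\tag{12}$$

Put $p_0=c_0/2$, and call iteration $k$ *promising* if $\mathbb P(k\text{ regular}\mid\mathcal F_k)\ge p_0$. The conditions (12) are $\mathcal F_k$-measurable, so they hold almost surely at promising iterations. Call iteration $k$ *trapping* if $x_j\in B(y_{k+1},h_k)$ for all $j>k$.

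**Lemma 3.6.** *There is a constant $p>0$ such that $\mathbb P(k\text{ trapping}\mid\mathcal F_k)\ge p$ whenever $k$ is promising.*

*Proof.* Condition on $\mathcal F_k$, and write $z=y_{k+1}$ and $h=h_k$. We add a well at $z$, show that the method is unlikely to leave it, and apply (F3). The difficulty is that $\sigma_j$ might fall far enough for a step to jump over the wall.

Let $M$ be a large integer, to be fixed at the end. Until then, $c$ and $C$ do not depend on $M$.

*(a) The well.* Let $\mathcal R$ be the event that $k$ is regular for $f$. On $\mathcal R$, we have $\Lambda(z,h)\le C$ and
$$|f(x)-f(z)|\le C_0h^\nu\max(1,\|x-z\|/h)^r\quad\text{for all }x.$$
Given $K\ge2$, choose a smooth nondecreasing $\psi$ on $[0,\infty)$ such that
$$\psi(t)=17C_0(t^2-1)-C_0K^r\quad(t\le1/2),\qquad\psi(t)=0\quad(t\ge3/4).$$
Put $\varphi(x)=h^\nu\psi(\|x-z\|/(wh))$ and $\tilde f=f+\varphi$.

By (12), $\varphi$ vanishes near $y_0,\dots,y_k$. So the run on $\tilde f$ has the same history and the same trial point $z$. In (a)–(d), all iterates, gradients and derived quantities refer to that run. Lemma 3.1 holds for it, because adding $\varphi$ does not change the conditional covariances.

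On $\mathcal R$, iteration $k$ is still successful. By construction, every $x\in B(z,Kh)$ with $\tilde f(x)\le\tilde f(z)$ lies in $U=B(z,wh/4)$. On $B(z,wh/2)$,
$$\|\nabla\tilde f\|\le Ch^\beta,\qquad\|\nabla\tilde f(x)-\nabla\tilde f(y)\|\le C\|x-y\|^\beta\Big(1+\log\frac h{\|x-y\|}\Big),\tag{13}$$
with $C$ independent of $K$.

By (6), we can choose $K=K(M)$ so that $x_j\in U$ and $\sigma_j\ge\gamma_1^{2M}\sigma_k$ together imply $\|s_j\|\le(K-1)h$. They then imply $x_{j+1}\in U$.

Let $J$ be the first index after $k$ with $\sigma_J<\gamma_1^{2M}\sigma_k$. On $\mathcal R$, all $x_j$ with $k<j\le J$ lie in $U$. In particular, $k$ is trapping if $J=\infty$. In (b) and (c), assume that $\mathcal R$ holds and $J<\infty$.

*(b) A fall of $\sigma$ requires many small gradients.* List the successful iterations in $[k,J)$ backwards, as $j_1>j_2>\dots>j_I=k$. Step 4 gives
$$\gamma_1^{2M}\sigma_k\le\sigma_{j_i},\qquad\gamma_1^{\,i}\gamma_2^{\,J-j_i-i}\sigma_{j_i}\le\sigma_J<\gamma_1^{2M}\sigma_k .$$
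With $\Gamma=|\log\gamma_1|/(r-\nu)$, it follows that
$$I>2M,\qquad J-j_i\le C_2i,\qquad e^{\Gamma(2M-i)}h\le h_{j_i}\le e^{2\Gamma M}h.\tag{14}$$

Put $\Theta=1+\nu\Gamma$. Let $i$ be the least index in $[M,I]$ such that
$$P_{j_i}\ge e^{-\Theta i}h^\nu.\tag{15}$$
It exists for large $M$, because $P_k\ge\theta^2h^\nu$. By (14) and (15), $X_{j_i}\le Ci$.

For $t<M$, (13) and (14) give $X_{j_t}\ge\beta\Gamma M-C$. For $M\le t<i$, the failure of (15), together with (14), gives $X_{j_t}\ge t/2$. Hence, for large $M$,
$$\sum_{t<i}X_{j_t}\ge ci^2.\tag{16}$$

*(c) These small gradients require exceptional observations.* We claim that, for large $M$,
$$\sum_{j=j_i+1}^{J}\chi_j>i^{3/2}.\tag{17}$$
Suppose not. Put $R=wh/8$ and $\tau=e^{-i^2}h^\beta$.

For $0<d\le h$, we have $d^\beta(1+\log(h/d))\le Ci^2(\tau+d^\beta)$. By (13), condition (7) therefore holds at every $y_j$ within distance $R$ of $U$, with
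$$\xi_j=\chi_j+C+2\log i .$$
By (14), these $\xi_j$ have sum at most $2i^{3/2}$ over $j_i<j\le J$, for large $M$.

Let $l<j$ be consecutive members of $j_i,j_{i-1},\dots,j_1$, and put $\Xi=\xi_{l+1}+\dots+\xi_j$. We have $P_l\le Ch^\nu$. This is clear for $l=k$, and for $l>k$ it holds because $\tilde f$ varies by at most $Ch^\nu$ on $U$. Lemma 3.4 now gives
$$c\,h_l^\beta e^{-\lambda X_l-\Xi}\le\tau+\|g_j\|.$$

By (14), $h_l\ge e^{-\Gamma i}h$. So if $X_l=O(i^{3/2})$, the left side is at least $h^\beta e^{-O(i^{3/2})}\ge2\tau$ for large $M$. In that case $X_j\le\lambda X_l+C\Xi$, as in (9).

Starting from $X_{j_i}\le Ci$, induction shows that $X_l\le Ci+2Ci^{3/2}$ throughout, so the recursion holds at every stage. Summing it gives
$$(1-\lambda)\sum_{t<i}X_{j_t}\le Ci^{3/2}.$$
This contradicts (16) for large $M$, since $i\ge M$. Thus (17) holds.

*(d) The probability of a fall.* For each $i\ge M$, call $l\ge k$ an *$i$-candidate* if iteration $l$ is successful and $P_l\ge e^{-\Theta i}h^\nu$. This property is $\mathcal F_{l+1}^-$-measurable.

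On $\mathcal R$, the total decrease of $\tilde f$ from $x_{k+1}$ to $x_J$ is at most $Ch^\nu$. By (6), the index $j_i$ in (15) is therefore among the first $Ce^{\Theta i}$ $i$-candidates.

Consider the $i$-candidate $l$ of any fixed rank. By (2) and Markov's inequality, the probability that it exists and that $\chi_{l+1}+\dots+\chi_{l+\lceil C_2i\rceil}>i^{3/2}$ is at most $C^ie^{-i^{3/2}/2}$. Consequently,
$$\mathbb P(\mathcal R,\ J<\infty\mid\mathcal F_k)\le\sum_{i\ge M}Ce^{\Theta i}\,C^i\,e^{-i^{3/2}/2}.$$
Fix $M$ so large that this is at most $p_0/2$.

Iteration $k$ is then trapping for $\tilde f$ with conditional probability at least $p_0/2$. Now $K$ and $\psi$ are fixed, so $\|\varphi\|_H\le C$ by (F1). By (F2), $\varphi$ lies in the conditional Cameron–Martin space. Hence (F3) gives the result with $p=e^{-C^2}p_0^2/4$. ∎

We can now bound the expected number of evaluations.

**Theorem 3.7.** *Suppose that AS.1–AS.4 hold and that $r\ge2$. There is a constant $C$ such that Algorithm 2.1 satisfies*
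$$\mathbb E\,N(\epsilon)\le C(1+|\log\epsilon|)\qquad\text{for all }\epsilon\in(0,1).$$

*Proof.* Say that iteration $k$ has level $i$ if $2^{-i-1}<h_k\le2^{-i}$. By (12), the trial points of promising iterations of level $i$ are $w2^{-i-1}$-separated.

If one of these iterations is trapping, the trial points of all later ones lie in a ball of radius $C2^{-i}$. So at most $C$ promising iterations of level $i$ are trapping. By Lemma 3.6, the expected number of promising iterations of level $i$ is at most $C/p$.

Let $T=\min(N(\epsilon),t)$. A promising $k<T$ satisfies $\epsilon<\|g_k\|\le Ch_k^\beta$ and $h_k\le1$. Only $CL_\epsilon$ levels are therefore possible. Conditioning on $\mathcal F_k$ for each $k$, we obtain
$$\mathbb E\,\#\{k<T:\ k\text{ regular}\}\le\mathbb E\,\#\{k<T:\ k\text{ promising}\}+p_0\,\mathbb ET\le CL_\epsilon+\tfrac12c_0\,\mathbb ET.$$
Comparison with (11) gives $\mathbb ET\le CL_\epsilon$. Now let $t\to\infty$. ∎

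Apply Markov's inequality and the Borel–Cantelli lemma along $\epsilon=2^{-2^i}$. This shows that, along almost every unterminated run, $N(\epsilon)=O\big(|\log\epsilon|\,(\log|\log\epsilon|)^2\big)$ as $\epsilon\to0$.

## 4. Sharpness

We first show that no algorithm improves the order in Theorem 3.7.

**Theorem 4.1.** *Suppose that AS.1 and AS.2 hold. Let any method satisfying AS.4 evaluate $f$ and $g$ at points $y_0,y_1,\dots$, and let $N$ be the first index with $\|g(y_N)\|\le\epsilon<1$. Then $\mathbb EN\ge c|\log\epsilon|-1$.*

*Proof.* We may assume that $\mathbb EN<\infty$. By (5), $|\log\epsilon|\le\sum_{j\le N}\xi_j$. Apply Lemma 3.3 to $\min(N,t)$ and let $t\to\infty$. This gives $|\log\epsilon|\le C(1+\mathbb EN)$. ∎

We next show that the logarithmic bound is lost when the parameter is held fixed.

**Theorem 4.2.** *Suppose that AS.1 and AS.2 hold, and put $a=n(1-\beta)/(2+n\beta)$. For all sufficiently small $\epsilon$ and every $\sigma>0$, the iteration $x_{k+1}=x_k-g_k/\sigma$ satisfies $\mathbb EN(\epsilon)\ge c\,\epsilon^{-a}$. The constant $c$ does not depend on $\sigma$.*

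*Proof.* Suppose first that $\sigma\ge\epsilon^{-a}$. There is a constant $\kappa>0$ such that, with probability at least $1/2$, we have $\kappa\le\|g\|\le1/\kappa$ on $B(x_0,\kappa)$. For $\epsilon<\kappa$, the iterates must then leave this ball. This takes at least $\kappa^2\sigma$ steps.

Suppose now that $\sigma<\epsilon^{-a}$, and put $\varrho=\epsilon^{1+a}$. Let $J\le N(\epsilon)$ be the first $k$ such that either $\|g_k\|\le\epsilon$, or $x_{k+1}$ is within $\varrho$ of one of $x_0,\dots,x_k$.

On $\{J\ge k\}$, we have $d_k\ge\varrho$. Since $\sigma\varrho\le\epsilon$, the event $J=k$ requires $g_k$ to lie in one of $k+2$ balls of radius $\epsilon$. Their centres are known before $g_k$ is observed. Lemma 3.1 gives
$$\mathbb P(J=k)\le C(k+2)(\epsilon\varrho^{-\beta})^n=C(k+2)\epsilon^{2a}.$$
Summing over $k<c\epsilon^{-a}$ shows that $\mathbb P(J<c\epsilon^{-a})\le1/2$ for small $c$. ∎

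Finally, the two rules of Section 2 do not by themselves improve the worst-case exponent. Take $n=1$, $B_k=0$ and any deterministic implementation. Prescribe $g_k=-2\epsilon$. Choose the function values so that $\rho_k=\eta_1/2$ when $s_k>\epsilon^{1/\beta}$, and $\rho_k=1$ otherwise.

Every step is accepted. For small $\epsilon$, the steps shrink geometrically to order $\epsilon^{1/\beta}$ and then stay of that order. The piecewise cubic Hermite interpolant has $|f'|\le C\epsilon$ and $|f''|\le C\epsilon^{1-1/\beta}$, so it satisfies (1) uniformly in $\epsilon$. Its total decrease over $\lceil\epsilon^{-\nu/\beta}\rceil$ iterations is $O(1)$. It can then be flattened at both ends to make it bounded below.

## 5. Discussion

Adapting $\sigma_k$ is usually justified by the fact that $\beta$ and $L_\beta$ need not be known. In the worst case, it gives the same order as a well-tuned constant stepsize. Theorems 3.7 and 4.2 show that, under AS.1 and AS.2, it also changes the expected cost from polynomial to logarithmic. Theorem 4.1 shows that this is the limit. In particular, no quasi-Newton or other scheme based on values of $f$ and $g$ attains a sublogarithmic expected cost on these functions.

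The constant in Theorem 3.7 involves the probability of a deep well, and our proof makes it very large. We claim nothing useful about its dependence on $n$ or on the amplitude of $W$.

The acceptance rule in Step 3 ensures that no evaluated point is better than the current iterate. We use this in Lemma 3.4 and in (12). We have not proved the theorem for the rule of [5], which may discard improving points, nor for $r<2$.

## Appendix

*Proof of Lemma 3.2.* Since $\Lambda\ge1$, we may assume that $q>\max\{2,n/\delta,n/(1-\beta)\}$. Write
$$f=f_0+(W-\mu_T)+\mu_T .$$
The first term satisfies $[f_0]_{z,h}\le L_\beta$. We treat the other two in turn.

*The unobserved part.* AS.2 gives $\mathbb E\|\nabla W(x)-\nabla W(y)\|^2\le C\|x-y\|^{2\beta}$. By rescaling and the Dudley and Borell inequalities [1, Chapters 1–2], the variable
$$Y(z,t)=\sup_{x\ne y\in B(z,t)}\frac{\|\nabla W(x)-\nabla W(y)\|}{\|x-y\|^\beta\log(4t/\|x-y\|)}$$
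has $q$th moment bounded uniformly in $z$ and $t$. Moreover,
$$[W]_{z,h}\le C\sum_{i\ge0}(1+i)2^{-i\delta}\,Y(z,2^ih).$$
Hence $\mathbb E[W]_{z,h}^q\le C$ uniformly in $z$ and $h$.

Given $\mathcal F_T$, the field $W-\mu_T$ is centred Gaussian, with covariance dominated by that of $W$. Adding an independent centred Gaussian field recovers the law of $W$. Jensen's inequality therefore gives $\mathbb E([W-\mu_T]_{z,h}^q\mid\mathcal F_T)\le C$. The cells in $\mathcal C$ contribute at most $C(1+\mathbb ET)$.

*The conditional mean.* For $u\in H$, let $u^{(j)}$ be its part with frequencies $2^j\le1+\|\omega\|<2^{j+1}$. Define the Besov norm
$$\|u\|_*^q=\sum_{j\ge0}b_j^q,\qquad b_j=2^{j(\nu+n/q)}\|u^{(j)}\|_{L^q}.$$
It suffices to prove
$$\sum_{\text{all cells}}[u]_{z,h}^q\le C\|u\|_*^q\qquad\text{and}\qquad\mathbb E\|\mu_T\|_*^q\le C(1+\mathbb ET).\tag{A1}$$

The first inequality is a form of the description of Besov spaces by local oscillations. For $z'\in2^{-m}\mathbb Z^n$, let $B_{m,z'}=B(z',(1+\sqrt n)2^{-m})$. Put
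$$O(m,z')=2^{m\beta}\operatorname{diam}\nabla u(B_{m,z'})\quad(m\ge1),\qquad O(0,z')=\sup_{B_{0,z'}}\|\nabla u\|.$$
The Bernstein and Plancherel–Pólya inequalities for band-limited functions [15, Chapter 1] give, for $s=1,2$,
$$\Big(\sum_{z'}\sup_{B_{m,z'}}\|\nabla^su^{(j)}\|^q\Big)^{1/q}\le C\,2^{js+n\max(j,m)/q}\,\|u^{(j)}\|_{L^q}.$$
Use $s=2$ for $j<m$ and $s=1$ for $j\ge m$. Then
$$\|O(m,\cdot)\|_{\ell^q}\le C\sum_{j<m}2^{-(m-j)(1-\beta-n/q)}b_j+C\sum_{j\ge m}2^{-(j-m)\beta}b_j .$$
Young's convolution inequality gives $\sum_{m,z'}O(m,z')^q\le C\|u\|_*^q$.

Now consider a pair $x\ne y$ in the definition of $[u]_{z,2^{-l}}$. If $2^{-m-1}<\|x-y\|\le2^{-m}$ with $m\ge1$, use $O(m,z')$ with $z'$ nearest to $x$. If $\|x-y\|>1/2$, use the terms $O(0,\cdot)$ nearest to $x$ and to $y$. This yields
$$[u]_{z,2^{-l}}^q\le C\sum_{m,z'}\frac{O(m,z')^q}{(1+\max(m-l,0))^q\,\big(1+2^{l-m}+2^l\|z-z'\|\big)^{q\delta}} .$$
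For fixed $(m,z')$, the sum of the coefficients of $O(m,z')^q$ over all cells $(z,2^{-l})$ is at most
$$C\sum_{l\le m}(1+m-l)^{-q}+C\sum_{l>m}2^{(l-m)(n-q\delta)}\le C.$$
This proves the first inequality in (A1).

For the second, fix $x$ and $j$. The functional $u\mapsto u^{(j)}(x)$ has norm at most $C2^{-j\nu}$ on $H$. Let $i$ range over $i\le(n+1)(T+1)$. Bessel's inequality gives
$$V_j(x):=\sum_ie_i^{(j)}(x)^2\le C2^{-2j\nu}.$$

By (F2), $\mu_T^{(j)}(x)=\sum_i\zeta_ie_i^{(j)}(x)$ is a stopped martingale with conditionally Gaussian increments. We use the Burkholder–Rosenthal inequality [3, Theorem 21.1], which states that martingale differences $D_i$ satisfy
$$\mathbb E\Big|\sum D_i\Big|^q\le C_q\,\mathbb E\Big(\sum\mathbb E_{i-1}D_i^2\Big)^{q/2}+C_q\sum\mathbb E|D_i|^q .$$
It gives
$$\mathbb E|\mu_T^{(j)}(x)|^q\le C\,\mathbb EV_j(x)^{q/2}\le C2^{-(q-2)j\nu}\,\mathbb EV_j(x).$$
Integrate over $x$, multiply by $2^{j(q\nu+n)}$, and sum over $j$. We obtain
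$$\mathbb E\|\mu_T\|_*^q\le C\,\mathbb E\sum_i\sum_j2^{j(2\nu+n)}\|e_i^{(j)}\|_{L^2}^2\le C\,\mathbb E\sum_i\|e_i\|_H^2\le C(1+\mathbb ET).\qquad∎$$
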